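\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Super-resolution in High Dimensions:\\ The Duration Needed for a Constant Approximation Ratio,\\ for Every Number of Tones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

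\begin{abstract}
How well an imaging system separates point sources depends on the size of its observation window. We consider $k$ tones in $d$ dimensions, with frequencies at Euclidean distance at least $\eta$, observed on the cube $[0,T]^d$ under arbitrary noise of bounded energy. Jin, Liu and Song recover the tones within a factor $O(d^{2.5})$ of the noise level, using a duration of about $d^{4.5}\log k/\eta$. They ask whether this factor can be made independent of $d$.

We determine the duration that this takes, for all $k\ge2$ and $d\ge1$. Suppose that running time is unrestricted and the additive accuracy parameter is small. Then the least $\eta T$ that permits a (sufficiently large) constant approximation ratio has order
\[
\sqrt{k}\quad (k\le d),\qquad
\sqrt{\frac{d\log k}{\log(2d/\log k)}}\quad (d<k<2^d),\qquad
d\quad (k\ge 2^d).
\]
In high dimensions the duration must therefore be polynomial in $k$, even for an algorithm that sees the whole signal. The upper bound uses polynomially many samples but exponential time. It rests on a multi-dimensional Montgomery--Vaughan inequality whose error term has the optimal order in both $k$ and $d$. The same inequality removes the factor $k^{1-1/d}$ from the duration in the signal reconstruction guarantee of Jin, Liu and Song.
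\end{abstract}

\section{Introduction}

Super-resolution recovers point sources from a limited window of Fourier measurements. Samples and computation can often be added later, but the window is fixed by the instrument. In one dimension, a window of a constant times the inverse separation is enough for stable recovery of any number of sources \cite{MV74,Moi15}. We study how the window has to grow in higher dimensions.

We use the model of Price and Song \cite{PS15}, as extended to $d$ dimensions by Jin, Liu and Song \cite{JLS23}. A \emph{tone} is a function $v\chi_f$, where $v\in\mathbb{C}$ and $\chi_f(t):=e^{2\pi\ii f^\top t}$. The unknown signal $x^*=\sum_j v_j\chi_{f_j}$ has at most $k$ tones. Its frequencies lie in $[-F,F]^d$ and are $\eta$-separated in the Euclidean norm. An algorithm may sample $x=x^*+g$ anywhere in $[0,T]^d$, where $g$ is arbitrary noise and $T$ is the \emph{duration}. For an accuracy parameter $\delta\in(0,1)$, the \emph{noise level} $\N$ is given by
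\[
\N^2:=\|g\|_T^2+\delta\sum_j|v_j|^2,\qquad \|g\|_T^2:=\frac1{T^d}\int_{[0,T]^d}|g(t)|^2\,\mathrm{d}t .
\]
Throughout, $k\ge2$ and $F\ge3\eta$.

We identify a sparse signal with its list of tones, padded with zero tones to length $k$. The distance between lists $y=(y_j)$ and $y'=(y'_j)$ is
\[
\dist(y,y')^2:=\min_{\pi}\sum_{j=1}^k\|y_j-y'_{\pi(j)}\|_T^2,
\]
where $\pi$ ranges over permutations. An algorithm has \emph{approximation ratio} $\cC$ if, on every instance, it outputs $k$ tones $x'$ with $\dist(x',x^*)\le\cC\N$ with probability at least $2/3$. This is the tone estimation guarantee of \cite{PS15,JLS23}.

The algorithm of \cite{JLS23} has ratio $O(d^{2.5})$ when $\eta T\gtrsim d^{4.5}\log d\cdot\log(kd/\delta)$. Section~2.4 of that paper traces the factor $d^{4.5}$ to five steps of the analysis, and Section~9.1 asks for a ratio that does not depend on $d$. One might hope that a better algorithm achieves both a constant ratio and the one-dimensional duration $O(\log(k/\delta)/\eta)$. So we ask:
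\begin{center}
\emph{For given $k$ and $d$, how long must a signal be observed\\ before its tones can be estimated within a constant factor of the noise?}
\end{center}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Refs} & \textbf{Ratio} & \textbf{Sufficient $\eta T$} & \textbf{Necessary $\eta T$}\\ \hline
\cite{JLS23} & $O(d^{2.5})$ & $O(d^{4.5}\log d\cdot\log(kd/\delta))$ & \\ \hline
\cite{KNS21,Li24} & $O(1)$ & $O(d^{1.5})$ & $\Omega(d)$, for exponentially large $k$\\ \hline
Ours & $O(1)$ & $O(H(k,d))$ & $\Omega(H(k,d))$, for all $k$ and $d$\\ \hline
\end{tabular}
\caption{Bounds on the duration. The second row restates singular value bounds, which correspond to known frequencies. The algorithm in the first row is fast for constant $d$; ours is not.}
\end{table}

\subsection{Our results}

Let $D:=\min\{d,k-1\}$. Let $r$ be the largest integer in $[1,D]$ with $(1+D/r)^r\le k$, and put $H=H(k,d):=\sqrt{Dr}$. With logarithms to base $2$, Fact~\ref{fac:H} shows that
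\begin{equation}\label{eq:H}
H(k,d)\eqsim
\begin{cases}
\sqrt{k}, & k\le d,\\[2pt]
\sqrt{d\log k/\log(2d/\log k)}, & d<k<2^d,\\[2pt]
d, & k\ge2^d.
\end{cases}
\end{equation}
Here and below, $\lesssim$, $\gtrsim$ and $\eqsim$ hide absolute constants only.

\begin{theorem}[Optimal duration, see Theorems~\ref{thm:lower} and~\ref{thm:upper}]\label{thm:intro_main}
Fix a sufficiently large constant $\cC$, and let $\delta\le1/(2\cC^2)$. The shortest duration at which some algorithm with unrestricted running time has ratio $\cC$ is $\Theta(H(k,d)/\eta)$.
\end{theorem}

The lower bound holds even if the algorithm is given the frequencies and the entire function $x$. It also survives when the ratio is polynomial in $d$, as in \cite{JLS23}.

\begin{theorem}[Polynomial ratios, see Corollary~\ref{cor:poly}]
For all $A,\eps>0$ there is an integer $m$ with the following property. If $d$ is large, $k=d^m$ and $\delta\le d^{-2A}/2$, then ratio $d^A$ requires $T\ge d^{1/2-\eps}/\eta$.
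\end{theorem}

Since $H\le\sqrt{d\log k}$, these results settle the exponent in bounds of the form $\eta T\ge d^{c}\cdot\mathrm{polylog}(kd/\delta)$. Information-theoretically, $c=4.5$ can be lowered to $c=1/2$ and no further.

Most of our work goes into proving that the lower bound is tight. A \emph{tone difference} is a function $a=v\chi_f-v'\chi_{f'}$. Its \emph{segment} is the line segment from $f$ to $f'$.

\begin{theorem}[Sharp mean value inequality, see Section~\ref{sec:combine}]\label{thm:mean}
There is an absolute constant $C_0$ with the following property. Let $a_1,\dots,a_k$ be tone differences whose segments are at Euclidean distance at least $\eta$ from each other. If $\eta T\ge C_0H$, then
\[
\bigg|\,\Big\|\sum_ja_j\Big\|_T^2-\sum_j\|a_j\|_T^2\,\bigg|\le C_0\cdot\frac{H(k,d)}{\eta T}\cdot\sum_j\|a_j\|_T^2 .
\]
Throughout this range, the factor $H/(\eta T)$ is optimal up to a constant, even for single tones.
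\end{theorem}

For $d\ge2$, the corresponding upper bound in \cite[Section~8]{JLS23} has $\sqrt d\cdot\min\{k,\sqrt d\,k^{1-1/d}\}$ in place of $H$. That is why their signal reconstruction theorem needs a duration that grows like $k^{1-1/d}$.

\begin{corollary}[Signal reconstruction, see Lemma~\ref{lem:equiv}]\label{cor:signal}
Let $\eta T$ be at least a large constant times $H$. If $x'$ has $k$ tones with $\eta/2$-separated frequencies, then $\|x'-x\|_T\lesssim\dist(x',x^*)+\|g\|_T$.
\end{corollary}

The tone estimation theorem of \cite{JLS23} guarantees an $\eta/2$-separated output, and $H\le d$. So their algorithm, unchanged, reconstructs the signal at the same order of duration that it needs to estimate the tones.

\medskip\noindent\textbf{Discussion.}
Our estimator takes $O(k^2d^2\log(dFT/\delta))$ uniform samples and then searches exhaustively. We do not claim a fast algorithm at the optimal duration. Our two bounds match for constant ratios, and we do not determine the full trade-off for growing ratios.

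\subsection{Related works}

\noindent\textbf{Stability of separated exponentials.}
For $d=1$ and single tones, Theorem~\ref{thm:mean} is the mean value theorem of Montgomery and Vaughan \cite{MV74}, up to the constant. Moitra \cite{Moi15} applied such inequalities to super-resolution. Diederichs \cite{Die19} compared two separated sums whose frequencies may nearly coincide, in low dimension.

The closest work in high dimensions assumes an $\ell_\infty$-separation $q$ and puts no limit on $k$. For samples on a grid of side $T$, Kunis, Nagel and Strotmann \cite{KNS21} show that $qT>4d$ gives a constant lower bound on the normalized smallest singular value. They also show, using a full grid of frequencies, that order $d$ is necessary. Our lower bound in the third case of \eqref{eq:H} is essentially this example. Li \cite[Theorem~2.3]{Li24} uses Barton's extremal functions to obtain the factor $1\pm O(d/(qT))$ on the continuous cube. Under Euclidean separation these results need $\eta T\gtrsim d^{1.5}$.

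A full grid has $\log k\ge d$, so it is consistent with a duration of $O(\log k/\eta)$. To our knowledge, the first two cases of \eqref{eq:H} are new in both directions, as is the upper bound in the third case under Euclidean separation.

\medskip\noindent\textbf{High-dimensional algorithms.}
Huang and Kakade \cite{HK15} need only a polylogarithmic cutoff, for noise that is bounded at every point. Chen \cite{Che21} gives a sparse Fourier transform with polynomial dependence on $d$. So do Kalavasis, Kothari, Li and Zampetakis \cite{KKLZ26}, who work on a ball of radius $O(d^{5/2}\log k/\eta)$ and measure the noise by its maximum over the queries. Our lower bound uses the fact that \cite{JLS23} bound only the \emph{energy} of the noise; see Remark~\ref{rem:sup}.

\medskip\noindent\textbf{Subgraphs of the hypercube.}
Up to a constant, $H(k,d)$ is the largest eigenvalue of a subgraph of $\{0,1\}^d$ with at most $k$ vertices. That eigenvalue was studied by Friedman and Tillich \cite{FT05}, Samorodnitsky \cite{Sam08}, and Bollob\'as, Lee and Letzter \cite{BLL18}. We need a version for all of $\Z^d$, with long-range interactions and with changes in several coordinates at once.

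\subsection{Our techniques}

\noindent\textbf{The hard instance.}
Let $L:=\eta T$. Two tones whose frequencies differ by about $\eta$ along a coordinate axis can have correlation about $1/L$. Surround one tone by $n$ others, one on each of $n$ axes. These $n$ tones are nearly orthogonal, so their correlations with the center add up to $\sqrt n/L$. Products of $r$ such ``stars'' give the lower bound.

\medskip\noindent\textbf{The obstacles.}
For the upper bound we must show that no separated set is worse. Row sums of the Gram matrix do not suffice, since they give $n/L$ for a single star. Extremal functions do not see $k$. Also, a general set of frequencies is not a subset of a lattice: two frequencies may differ at many scales in many coordinates.

\medskip\noindent\textbf{Our approach.}
We show that each pair of frequencies either has negligible correlation or has a \emph{core} of $s$ coordinates that carries most of its distance. For each $s$ we round the frequencies to a randomly shifted grid of side about $\eta/s$. A cell may contain many frequencies, but the relevant pairs between two cells form a matching. This reduces the problem to an inequality on $\Z^d$.

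Plain rounding would cut too many pairs that differ slightly in many coordinates. We therefore weight each point by a product of sines. This device comes from work on parallel repetition and foams \cite{Raz11,KORW08,AK09}. We prove the inequality on $\Z^d$ by the hypercontractive method \cite{Bon70,Bec75}, that is, by tensorizing a one-dimensional $\ell_p$ inequality.

\section*{Roadmap}
Section~\ref{sec:prelim} collects basic facts, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:lattice} proves the lattice inequality, and Section~\ref{sec:separated} transfers it to separated sets. Section~\ref{sec:convert} derives Theorem~\ref{thm:mean} and the estimator. Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{sec:filter} is independent of the rest and gives a short lower bound on the size of filters with box-shaped bins.

\section{Preliminaries}\label{sec:prelim}

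\subsection{Notations}
We rescale so that $T=1$ and the separation is $L=\eta T$. We also translate the window to $Q:=[-1/2,1/2]^d$, which only changes the phase of each $v_j$. We write $\|\cdot\|$ for the norm of $L^2(Q)$. For a list of tones $y$, let
\[
M(y):=\dist(y,0)=\Big(\sum_j|v_j|^2\Big)^{1/2}.
\]
The function $\dist$ satisfies the triangle inequality.

Let $\sinc(\omega):=\sin(\pi\omega)/(\pi\omega)=\int_{-1/2}^{1/2}e^{2\pi\ii\omega t}\,\mathrm{d}t$. Then
\begin{equation}\label{eq:sinc}
|\sinc(\omega)|\le(1+\omega^2)^{-1/2},\qquad |\sinc'(\omega)|+|\sinc''(\omega)|\lesssim(1+\omega^2)^{-1/2}.
\end{equation}
The first bound is clear for $|\omega|\ge1$. For $|\omega|\le1$, the product formula for the sine gives $0\le\sinc(\omega)\le1-\omega^2$. The second bound follows by integration by parts.

\subsection{The parameter $H$}
Put $\theta:=\sqrt{r/D}\in(0,1]$, so that $H=\theta D=r/\theta$.

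\begin{fact}\label{fac:H}
\begin{description}
\item[Part (a):] If $k\le d+1$, then $r=1$ and $H=\sqrt{k-1}$. If $k\ge2^d$, then $r=D=H=d$.
\item[Part (b):] If $k\le2^d$, then $k\le(1+D/r)^{2r}\le(2/\theta^2)^{2r}$.
\item[Part (c):] Equation~\eqref{eq:H} holds, $r\le H\le\min\{d,\sqrt{d\log k}\}$, and $H(2k,d)\lesssim H(k,d)$.
\end{description}
\end{fact}

\begin{proof}
Part (a) holds because $(1+D/r)^r$ increases strictly from $1+D$ to $2^D$ as $r$ goes from $1$ to $D$.

For Part (b), if $r<D$ then $k<(1+D/(r+1))^{r+1}\le(1+D/r)^{2r}$. If $r=D$ we need $k\le4^D$, which holds both for $D=d$ and for $D=k-1$.

For Part (c), let $d<k\le2^d$ and $u:=d/r$. Part (b) gives $\log k\eqsim r\log(1+u)$. Hence $1\le d/\log k\eqsim u/\log(1+u)$, and so $\log(2d/\log k)\eqsim\log(1+u)$. Solving for $r$ gives \eqref{eq:H}. The three expressions in \eqref{eq:H} agree up to constants where their ranges meet, and doubling $k$ changes each by at most a constant factor. The other bounds follow from $r\le D\le d$ and $2^r\le k$.
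\end{proof}

\subsection{Tone-wise errors}
The first estimate below appears in \cite{PS15,JLS23}. We include a proof to show that its constants do not depend on $d$.

\begin{lemma}\label{lem:two}
Let $a=v\chi_f-v'\chi_{f'}$ and $h:=f'-f$. Then
\[
\|a\|\eqsim|v-v'|+|v'|\min\{1,\|h\|_2\},\qquad |a(t)|\lesssim(1+\|t\|_2)\,\|a\|\quad\text{for all }t\in\R^d.
\]
In particular, $\|a\|\eqsim|v|+|v'|$ if $\|h\|_2\ge1$.
\end{lemma}

\begin{proof}
With $\sigma:=\prod_i\sinc(h_i)$, expanding the square gives
\[
\|a\|^2=\tfrac{1+\sigma}2|v-v'|^2+\tfrac{1-\sigma}2|v+v'|^2 .
\]
A negative factor of $\sigma$ has $|h_i|>1$, so $\sigma\ge-1/\pi$. By \eqref{eq:sinc}, $\sigma\le(1+\|h\|_2^2)^{-1/2}$. Together with $2|v'|\le|v+v'|+|v-v'|$, this gives the lower bound on $\|a\|$. The other two bounds follow from
\[
|a(t)|\le|v-v'|+|v'|\min\{2,2\pi|h^\top t|\}\qquad\text{and}\qquad\int_Q(h^\top t)^2\,\mathrm{d}t=\|h\|_2^2/12.\qedhere
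\]
\end{proof}

\section{Lower bound on the duration}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\cC\ge1$ and $\delta\le1/(2\cC^2)$. Suppose that an algorithm has ratio $\cC$. Then, even if it is given the frequencies and the entire function $x$,
\begin{equation}\label{eq:lower}
\sqrt2\,\cC\ge\Big(1+\frac{H}{9r(L+1)}\Big)^{r}\qquad\text{and}\qquad L\ge\frac{H}{39\,\cC^2}.
\end{equation}
\end{theorem}

We begin with a standard indistinguishability argument, as in \cite[Lemma~3.15]{PS15}.

\begin{claim}[Erasing a signal]\label{cla:erase}
Under these assumptions, every admissible signal $y$ has $M(y)\le\sqrt2\,\cC\|y\|$.
\end{claim}

\begin{proof}
Let $\N_1^2:=\|y\|^2+\delta M(y)^2$. For $c\in(0,1]$, the instance $x^*=cy$, $g=-cy$ has $x\equiv0$ and noise level $c\N_1$. All these instances give the algorithm the same input. Two events of probability $2/3$ intersect, so some output is correct both for $y$ and for $cy$. Therefore
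\[
(1-c)M(y)\le\dist(y,cy)\le\cC(1+c)\N_1 .
\]
Letting $c\to0$ gives $M(y)^2\le\cC^2\|y\|^2+M(y)^2/2$.
\end{proof}

\begin{claim}[Product of stars]\label{cla:star}
For every $L>0$ there is a nonzero signal $y$ with at most $k$ tones, whose frequencies are $L$-separated and lie in $[0,3L]^d$, such that
\[
M(y)\ge\Big(1+\frac{H}{9r(L+1)}\Big)^{r}\|y\|\ge\Big(1+\frac{H}{9(L+1)}\Big)\|y\| .
\]
\end{claim}

\begin{proof}
If $L<1/2$, let $\ell:=L$. Otherwise let $\ell$ be the element of $\Z+1/2$ in $[L,L+1)$. In both cases $L\le\ell\le3L$, and $\sigma:=\sinc(\ell)$ satisfies $|\sigma|\ge1/(\pi(L+1))$. Put $n:=\lfloor D/r\rfloor\ge D/(2r)$ and $\beta:=|\sigma|\sqrt n$. Define the star
\[
y_0(t_1,\dots,t_n):=1+\beta-\frac{\sgn(\sigma)}{\sqrt n}\sum_{i=1}^ne^{2\pi\ii\ell t_i}.
\]
For uniform $t$, the $n$ exponentials are independent, with mean $\sigma$ and variance $1-\sigma^2$. So $y_0$ has mean $1$ and variance $1-\sigma^2$. Hence
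\[
\|y_0\|^2\le2,\qquad M(y_0)^2=(1+\beta)^2+1\ge2(1+\beta/2)^2 .
\]

Let $y$ be the product of $r$ copies of $y_0$ on disjoint blocks of coordinates, which is possible since $rn\le d$. It has $(n+1)^r\le k$ tones, at distinct points of $\{0,\ell\}^d$. Both $\|\cdot\|$ and $M(\cdot)$ are multiplicative over the blocks, so $M(y)\ge(1+\beta/2)^r\|y\|$. Moreover,
\[
\frac\beta2\ge\frac{\sqrt{D/r}}{2\sqrt2\,\pi(L+1)}\ge\frac{H}{9r(L+1)} .
\]
The second inequality of the claim is Bernoulli's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The two claims give the first bound, and also $H\le13\,\cC(L+1)$. Now apply Claim~\ref{cla:erase} to $y=1-e^{2\pi\ii Lt_1}$. Here $M(y)^2=2$ and $\|y\|^2\le\pi^2L^2/3$, so $L\ge1/(2\cC)$. Thus $L+1\le3\cC L$, which gives the second bound.
\end{proof}

\begin{corollary}\label{cor:poly}
Fix $A,\eps>0$ with $\eps<1/2$, and an integer $m>\max\{1,A/\eps\}$. Let $\delta\le d^{-2A}/2$ and let $d$ be large enough. Then ratio $d^A$ requires $L\ge d^{1/2-\eps}$ if $k=d^m$, and $L=\Omega_A(d/\log d)$ if $k\ge2^d$.
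\end{corollary}

\begin{proof}
In the first case $D=d$ and $r=m$, so \eqref{eq:lower} gives $9(L+1)\ge\sqrt{d/m}\cdot(\sqrt2\,d^A)^{-1/m}$. In the second case $r=H=d$, so \eqref{eq:lower} gives $\ln(\sqrt2\,d^A)\ge d/(10(L+1))$.
\end{proof}

\begin{remark}[Pointwise noise]\label{rem:sup}
Noise that is small at every point cannot erase a separated signal in this way. Let $m:=\lceil2\log(2k)\rceil$, suppose $L\ge m$, and let $t$ be the average of $m$ independent uniform points of $Q$. By \eqref{eq:sinc}, every $\zeta$ with $\|\zeta\|_2\ge L$ has $|\E\chi_\zeta(t)|\le(1+\|\zeta\|_2^2/m^2)^{-m/2}\le1/(2k)$. So every $L$-separated signal with $k$ tones has $\sup_Q|y|^2\ge\E|y(t)|^2\ge M(y)^2/2$.
\end{remark}

\section{Interactions on the integer lattice}\label{sec:lattice}

For $n\in\Z^d$ with exactly $s$ nonzero coordinates, let $A_s(n):=\prod_{i:\,n_i\ne0}1/|n_i|$. For all other $n$, let $A_s(n):=0$. This section establishes the following bound.

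\begin{lemma}[Lattice inequality]\label{lem:lattice}
Let $k\le2^d$ and $1\le s<5r$. If $U:\Z^d\to\R_{\ge0}$ is supported on at most $k$ points, then
\[
\sum_{n,n'}U(n)U(n')A_s(n-n')\le\Big(\frac{180\,eH}{s}\Big)^s\|U\|_2^2 .
\]
\end{lemma}

\subsection{A single dimension}
Let $\lambda:=\ln(e/\theta)$. From $\ln u\le u-1$ we get $1\le\lambda\le\min\{1/\theta,\,2/\sqrt\theta\}$.

\begin{claim}\label{cla:one}
Let $\gamma\in(0,1]$, $p:=2/(1+\gamma)$ and $z:=\gamma\theta\lambda/36$. Define $R(0):=1$ and $R(n):=z/|n|$ for $n\ne0$. Then all finitely supported $U,V:\Z\to\R_{\ge0}$ satisfy
\[
\sum_{n,m}U_nV_mR(n-m)\le(1+7z\theta)\,\|U\|_p\|V\|_p .
\]
\end{claim}

\begin{proof}
Since $z\le1/36$, the sequence $1,z,z/2,z/3,\dots$ is convex and decreases to $0$. So $R$ is a nonnegative combination of the triangular kernels $(1-|n|/N)_+$, and is positive semidefinite. By Cauchy--Schwarz it suffices to treat $U=V$ with $\|U\|_p=1$.

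Then $P_n:=U_n^p$ is a probability distribution, and $U_n^2=P_n^{1+\gamma}\le P_n$. Translate so that $P_0$ is the largest value. All sums below are over the support. Put
\[
\Delta_n:=P_n-U_n^2\ge0,\qquad E_n:=P_n+U_n^2\ln(1/P_n).
\]
For $n\ne0$ we have $P_n\le1/2$, so $\Delta_n\ge P_n(1-2^{-\gamma})\ge\gamma P_n/2$. Also $\Delta_n=U_n^2(P_n^{-\gamma}-1)\ge\gamma U_n^2\ln(1/P_n)$. Hence
\begin{equation}\label{eq:E}
E_n\le3\Delta_n/\gamma\qquad(n\ne0).
\end{equation}
The diagonal terms of the quadratic form sum to $1-\sum_n\Delta_n$. The other terms sum to at most $2z\sum_nJ_n$, where
\[
J_n:=U_n\sum_{m\ne n:\ U_m\le U_n}\frac{U_m}{|n-m|}.
\]

\textbf{Case (i): $n\ne0$.} The terms with $|n-m|\le1/P_n$ contribute at most $2U_n^2(1+\ln(1/P_n))$. For the other terms, use Cauchy--Schwarz and the bound $\sum_{|j|>N}j^{-2}\le4/N$ for real $N\ge1$. They contribute at most $U_n\|U\|_2\cdot2\sqrt{P_n}\le2P_n$. So $J_n\le4E_n$.

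\textbf{Case (ii): $n=0$.} We have $J_0\le\sum_{m\ne0}U_m/|m|$. Each term satisfies
\[
\frac{U_m}{|m|}\le\frac{\theta}{m^2}+\frac{2E_m}{\theta\lambda}.
\]
Indeed, if $P_m\le\theta$, then $E_m\ge\lambda U_m^2$, and $U_m/|m|\le\theta/m^2+U_m^2/\theta$ by the AM--GM inequality. If $P_m>\theta$, then $U_m\le\sqrt{P_m}\le P_m/\sqrt\theta\le2E_m/(\theta\lambda)$.

Combining the two cases with $\theta\lambda\le1$ and \eqref{eq:E}, we obtain
\[
2z\sum_nJ_n\le\frac{2\pi^2}{3}z\theta+\frac{12z}{\theta\lambda}\sum_{n\ne0}E_n\le7z\theta+\sum_n\Delta_n .
\]
Adding the diagonal terms gives the claim.
\end{proof}

\subsection{Multiple dimensions}

\begin{proof}[Proof of Lemma~\ref{lem:lattice}]
Join two points of the support if they differ in exactly $s$ coordinates. Both sides of the inequality are additive over the components of this graph, so we may assume that it is connected.

Then at most $5D$ coordinates vary on the support. This is trivial if $D=d$. Otherwise $D=k-1$ and $r=1$, and a spanning tree has at most $D$ edges, each of which changes $s\le4$ coordinates. After deleting the constant coordinates we work in $\Z^{d'}$ with $d'\le5D$.

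Apply Claim~\ref{cla:one} with $\gamma:=s/(5r\lambda)\le1$, so that $z=s/(180H)$. Let $R_{d'}(n):=\prod_iR(n_i)$. For finitely supported $U,V\ge0$,
\[
\sum_{n,n'}U(n)V(n')R_{d'}(n-n')\le(1+7z\theta)^{d'}\|U\|_p\|V\|_p .
\]
This follows by induction on $d'$. Apply the induction hypothesis to each pair of slices, and then apply Claim~\ref{cla:one} to the $\ell_p$ norms of the slices.

We have $R_{d'}\ge z^sA_s$, and H\"older's inequality gives $\|U\|_p^2\le k^\gamma\|U\|_2^2$. Also
\[
(1+7z\theta)^{5D}\le e^{35zH}\le e^{s/5}.
\]
Finally, Fact~\ref{fac:H}(b) gives $k\le e^{4r\lambda}$, so $k^\gamma\le e^{4s/5}$. The sum in the lemma is therefore at most $z^{-s}e^s\|U\|_2^2$.
\end{proof}

\section{Interactions of separated frequencies}\label{sec:separated}

For $b\ge0$ and $\zeta\in\R^d$, define
\[
\kappa(\omega):=(1+\omega^2/16)^{-1/2},\qquad K_b(\zeta):=\prod_{i=1}^d\kappa(\zeta_i)\,\kappa(b\zeta_i).
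\]
We have $\kappa(\omega)\le\min\{1,4/|\omega|\}$. Since $-\ln\kappa(\omega)$ is an increasing concave function of $\omega^2$ that vanishes at $0$,
\begin{equation}\label{eq:concave}
\kappa(\omega)\le\kappa(\tau)^{\min\{1,\,\omega^2/\tau^2\}}\qquad\text{for every }\tau>0 .
\end{equation}

\begin{lemma}[Interaction bound]\label{lem:kernel}
Let $\xi_1,\dots,\xi_k\in\R^d$ be $L$-separated, where $L/H$ is at least a large absolute constant. Let $b:=0$ if $k\le2^d$, and $b:=1/L$ otherwise. Then every $u\in\R_{\ge0}^k$ satisfies
\[
\sum_{j\ne l}u_ju_lK_b(\xi_j-\xi_l)\lesssim\frac HL\|u\|_2^2 .
\]
\end{lemma}

We first classify the pairs of frequencies. Then we treat $k>2^d$ and $k\le2^d$ in turn.

\subsection{Cores}
Let $\tau_s:=L/(16s)$ and $\tau:=\tau_{5r}$. Call $\zeta\in\R^d$ \emph{diffuse} if $\sum_i\min\{\zeta_i^2,\tau^2\}\ge5r\tau^2$.

\begin{claim}[Existence of a core]\label{cla:core}
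Suppose that $\|\zeta\|_2\ge L$ and $\zeta$ is not diffuse. Then there is a set $S$ of $s$ coordinates, with $1\le s<5r$, such that
\[
S=\{i:|\zeta_i|\ge\tau_s\}\qquad\text{and}\qquad\sum_{i\notin S}\zeta_i^2\le(L/8)^2 .
\]
\end{claim}

\begin{proof}
Let $\zeta_1^*\ge\zeta_2^*\ge\cdots$ be the numbers $|\zeta_i|$ in decreasing order, followed by zeros. As $\zeta$ is not diffuse, $\zeta_{5r}^*<\tau$ and
\[
\sum_{m\ge5r}(\zeta_m^*)^2<5r\tau^2\le(L/16)^2 .
\]
Let $s$ be the largest index below $5r$ with $\zeta_s^*\ge\tau_s$, or $s:=0$ if there is none. Then
\[
\sum_{m>s}(\zeta_m^*)^2\le(L/16)^2(\pi^2/6+1)\le(L/8)^2 .
\]
Since $\|\zeta\|_2\ge L$, this forces $s\ge1$. Finally $\zeta_{s+1}^*<\tau_{s+1}<\tau_s$, so exactly $s$ coordinates reach $\tau_s$.
\end{proof}

We call the set constructed in this proof the \emph{core} of $\zeta$. It is also the core of $-\zeta$. We say that a pair $(j,l)$ is diffuse, or has core $S$, if this is true of $\xi_j-\xi_l$.

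\begin{claim}[One neighbor per box]\label{cla:box}
Fix $j$, a set $S$, and a box in $\R^S$ of Euclidean diameter at most $L/2$. There is at most one $l$ such that $(j,l)$ has core $S$ and the projection of $\xi_l$ to $\R^S$ lies in the box.
\end{claim}

\begin{proof}
Two such points would be within $L/2$ of each other on $S$, and within $L/8+L/8$ off $S$. This contradicts the separation.
\end{proof}

\subsection{Many tones: row sums}

\begin{proof}[Proof of Lemma~\ref{lem:kernel} for $k>2^d$]
Here $r=H=d$, so no vector is diffuse. Fix $j$ and a set $S$ of size $s$, and let $w:=L/(2\sqrt s)$. Cut $\{\omega:|\omega|\ge\tau_s\}$ into the intervals $\pm[\tau_s+nw,\tau_s+(n+1)w)$ for $n\ge0$. On such an interval,
\[
\kappa(\omega)\kappa(\omega/L)\le
\begin{cases}4/\tau_s=64s/L,& n=0,\\ 16L/(nw)^2=64s/(n^2L),& n\ge1.\end{cases}
\]
Over both signs and all $n$, these bounds sum to at most $340s/L$.

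A product of $s$ such intervals has diameter $L/2$. By Claim~\ref{cla:box}, the indices $l$ for which $(j,l)$ has core $S$ contribute at most $(340s/L)^s$ to the $j$-th row sum. Hence
\[
\sum_{l\ne j}K_b(\xi_j-\xi_l)\le\sum_{s\ge1}\binom ds\Big(\frac{340s}L\Big)^s\le\sum_{s\ge1}\Big(\frac{340\,ed}L\Big)^s\lesssim\frac dL .
\]
The lemma follows from $u_ju_l\le(u_j^2+u_l^2)/2$.
\end{proof}

\subsection{Few tones: rounding to a random grid}

\begin{claim}[Sine weights]\label{cla:sine}
Let $Z$ be uniform on an interval of length $1$, and let $\omega\in\R$. Put $W:=2|\sin(\pi Z)\sin(\pi(Z+\omega))|$. Let $\mathcal S$ be the event $\lfloor Z\rfloor=\lfloor Z+\omega\rfloor$.
\begin{description}
\item[Part (a):] If $|\omega|\le1/2$, then $\E[W\mathbf 1_{\mathcal S}]\ge e^{-16\omega^2}$.
\item[Part (b):] If $|\omega|\ge1/2$, then $\E[W(1-\mathbf 1_{\mathcal S})]\ge1/\pi$.
\end{description}
\end{claim}

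\begin{proof}
By periodicity and symmetry, we may take $Z\in[0,1)$ and $\omega\ge0$. For $u\in[0,1]$ let
\[
\rho(u):=\int_0^{1-u}2\sin(\pi z)\sin(\pi(z+u))\,\mathrm{d}z=(1-u)\cos(\pi u)+\frac{\sin(\pi u)}\pi .
\]
Then $\rho(0)=1$, $\rho(1/2)=1/\pi$ and $\rho'(u)=-\pi(1-u)\sin(\pi u)\le0$. On $[0,1/2]$ we therefore have $\rho\ge1/\pi$ and $-\rho'/\rho\le\pi^3u$, so $\rho(u)\ge e^{-16u^2}$. This is Part (a).

Let $u$ be the fractional part of $\omega$. The event $\lfloor Z+\omega\rfloor=\lfloor\omega\rfloor$ contributes $\rho(u)$ to $\E W$, and the event $\lfloor Z+\omega\rfloor=\lfloor\omega\rfloor+1$ contributes $\rho(1-u)$. So the expectation in Part (b) equals $\rho(1-\omega)$ if $\omega<1$, and $\rho(u)+\rho(1-u)$ otherwise. Both are at least $1/\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel} for $k\le2^d$]
Note that
\begin{equation}\label{eq:kappatau}
\kappa(\tau)\le4/\tau=320\,\theta H/L .
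\end{equation}

\textbf{Diffuse pairs.} By \eqref{eq:concave}, a diffuse $\zeta$ has $K_0(\zeta)\le\kappa(\tau)^{5r}$. By Fact~\ref{fac:H}(b), the diffuse pairs contribute to each row sum at most
\[
k\,\kappa(\tau)^{5r}\le(2/\theta^2)^{2r}(320\,\theta H/L)^{5r}\le\big(4\,(320H/L)^5\big)^r\lesssim H/L .
\]

\textbf{Rounding.} Fix $1\le s<5r$, and let $\mathcal P_s$ be the set of ordered pairs whose core has size $s$. By \eqref{eq:kappatau} we may assume $\kappa(\tau_s)\le\kappa(\tau)\le e^{-4}$. Draw $Z$ uniformly from $[0,1)^d$, and define
\[
z_j:=\frac{\xi_j}{2\tau_s}+Z,\qquad n_j:=\lfloor z_j\rfloor\in\Z^d,\qquad W_j:=\prod_{i=1}^d\sqrt2\,|\sin(\pi z_{j,i})| .
\]
Let $U(n):=(\sum_{j:\,n_j=n}u_j^2W_j^2)^{1/2}$. This function is supported on at most $k$ points. Since $\E W_j^2=1$, we have $\E\|U\|_2^2=\|u\|_2^2$.

\textbf{One pair.} Let $(j,l)\in\mathcal P_s$ have core $S$. Put $\zeta:=\xi_j-\xi_l$ and $\omega_i:=\zeta_i/(2\tau_s)$. Let $I_{jl}$ be the indicator of the event that $n_j$ and $n_l$ differ exactly on $S$.
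\begin{itemize}
\item If $i\notin S$, then $|\omega_i|<1/2$, and \eqref{eq:concave} gives $\kappa(\zeta_i)\le\kappa(\tau_s)^{4\omega_i^2}\le e^{-16\omega_i^2}$.
\item If $i\in S$, then $|\omega_i|\ge1/2$. So $|n_{j,i}-n_{l,i}|\le|\omega_i|+1\le3|\omega_i|\le6/(\tau_s\kappa(\zeta_i))$.
\end{itemize}
The coordinates of $Z$ are independent, so Claim~\ref{cla:sine} yields
\begin{equation}\label{eq:pair}
\E\big[W_jW_lI_{jl}A_s(n_j-n_l)\big]\ge\Big(\frac{\tau_s}{6\pi}\Big)^sK_0(\zeta).
\end{equation}

\textbf{All pairs.} Fix $Z$ and two cells $n,n'$ that differ exactly on a set $S$ of size $s$. In the original scale, the projection of a cell to $\R^S$ has diameter $2\tau_s\sqrt s\le L/8$. By Claim~\ref{cla:box}, applied from each side, the pairs $(j,l)$ with core $S$, $n_j=n$ and $n_l=n'$ form a matching. By Cauchy--Schwarz, the sum of $u_jW_j\cdot u_lW_l$ over this matching is at most $U(n)U(n')$.

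Combining this with \eqref{eq:pair} and Lemma~\ref{lem:lattice},
\begin{align*}
\sum_{(j,l)\in\mathcal P_s}u_ju_lK_0(\xi_j-\xi_l)
&\le\Big(\frac{96\pi s}L\Big)^s\,\E\sum_{n,n'}U(n)U(n')A_s(n-n')\\
&\le\Big(\frac{96\pi\cdot180\,eH}L\Big)^s\|u\|_2^2 .
\end{align*}
When $L/H$ is large enough, the sum over $s\ge1$ is $O(H/L)\cdot\|u\|_2^2$.
\end{proof}

\section{Converting between tone estimation and signal estimation}\label{sec:convert}

We bound each cross-tone error by the kernel $K_b$, and then sum these bounds with Lemma~\ref{lem:kernel}.

\subsection{Bounding one cross-tone error}
For $c\in[1/2,3/2]$ and $b\in[0,1/2]$, let $\mu_{c,b}$ be the law of $ct+bt'$, where $t$ and $t'$ are independent and uniform on $Q$.

\begin{lemma}\label{lem:cross}
Given tone differences $a_1,\dots,a_k$, there are independent random points $\xi_j$, each on the segment of $a_j$, such that for all $j\ne l$,
\[
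\Big|\int a_j\overline{a_l}\,\mathrm{d}\mu_{c,b}\Big|\lesssim\|a_j\|\,\|a_l\|\cdot\E K_b(\xi_j-\xi_l).
\]
\end{lemma}

\begin{proof}
Let $\Phi(\zeta):=\int\chi_\zeta\,\mathrm{d}\mu_{c,b}=\prod_i\varphi(\zeta_i)$, where $\varphi(\omega):=\sinc(c\omega)\sinc(b\omega)$. We first show that
\begin{equation}\label{eq:Phi}
|\Phi(\zeta)|+\|\nabla\Phi(\zeta)\|_2+\|\nabla^2\Phi(\zeta)\|_{\mathrm{op}}\lesssim K_b(\zeta).
\end{equation}
Put $\psi(\omega):=(1+\omega^2/4)^{-1/2}(1+b^2\omega^2)^{-1/2}$. By \eqref{eq:sinc}, $|\varphi|\le\psi$ and $|\varphi'|+|\varphi''|\lesssim\psi$. Since $\varphi'(0)=0$, we also have $|\varphi'(\omega)|\lesssim\min\{1,|\omega|\}\psi(\omega)$.

Let $m_i:=\min\{1,|\zeta_i|\}$, $q:=\sum_im_i^2$ and $\Psi:=\prod_i\psi(\zeta_i)$. Then
\[
|\partial_i\Phi|\lesssim m_i\Psi,\qquad|\partial_i^2\Phi|\lesssim\Psi,\qquad|\partial_i\partial_{i'}\Phi|\lesssim m_im_{i'}\Psi\quad(i\ne i').
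\]
So the left side of \eqref{eq:Phi} is $O((1+q)\Psi)$. Moreover,
\[
\frac{1+\zeta_i^2/16}{1+\zeta_i^2/4}\le1-\frac{3m_i^2}{20},
\]
which gives $\Psi\le e^{-3q/40}K_b(\zeta)$. As $(1+q)e^{-3q/40}$ is bounded, \eqref{eq:Phi} follows.

Next we write each difference $a=v\chi_f-v'\chi_{f'}$ in the form
\[
a(t)=\E\big[(\alpha+2\pi\ii\,\beta^\top t)\,\chi_\xi(t)\big],
\]
where $(\alpha,\beta,\xi)$ is a random element of $\mathbb{C}\times\mathbb{C}^d\times\R^d$. Let $h:=f'-f$.
\begin{itemize}
\item If $\|h\|_2\ge1$, take $(2v,0,f)$ or $(-2v',0,f')$, each with probability $1/2$.
\item If $\|h\|_2<1$, take $(2(v-v'),0,f)$ or $(0,-2v'h,f+wh)$, each with probability $1/2$, where $w$ is uniform on $[0,1]$. This works because $\chi_{f'}(t)-\chi_f(t)=\int_0^12\pi\ii\,h^\top t\,\chi_{f+wh}(t)\,\mathrm{d}w$.
\end{itemize}
In both cases $\xi$ lies on the segment, and $|\alpha|+\|\beta\|_2\lesssim\|a\|$ by Lemma~\ref{lem:two}. With independent choices for different indices,
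\[
\int a_j\overline{a_l}\,\mathrm{d}\mu_{c,b}=\E\Big[\big((\alpha_j+\beta_j^\top\nabla)(\overline{\alpha_l}-\overline{\beta_l}^{\top}\nabla)\Phi\big)(\xi_j-\xi_l)\Big].
\]
Now apply \eqref{eq:Phi}.
\end{proof}

\subsection{Summing the cross-tone errors}\label{sec:combine}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Choose $b$ as in Lemma~\ref{lem:kernel}. The random points of Lemma~\ref{lem:cross} are always $L$-separated. Applying Lemma~\ref{lem:kernel} with $u_j=\|a_j\|$ and taking expectations, we get
\begin{equation}\label{eq:off}
\sum_{j\ne l}\Big|\int a_j\overline{a_l}\,\mathrm{d}\mu_{c,b}\Big|\lesssim\frac HL\sum_j\|a_j\|^2 .
\end{equation}
If $k\le2^d$, then $b=0$ and $\mu_{1,0}$ is uniform on $Q$, so this is the desired bound.

Let $k>2^d$, so that $b=1/L$ and $db=H/L$. The measure $(1\pm b)^d\mu_{1\pm b,b}$ has density $W_\pm(t)=\prod_iw_\pm(t_i)$. Here $w_\pm$ are trapezoids of height $1$, supported in $[-1,1]$, with
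\[
0\le w_-\le\mathbf 1_{[-1/2,1/2]}\le w_+,\qquad\int\big|w_\pm-\mathbf 1_{[-1/2,1/2]}\big|=b .
\]
On a line parallel to an axis, $a_j$ is a one-dimensional tone difference. By the pointwise bound of Lemma~\ref{lem:two}, replacing the indicator by $w_\pm$ in one coordinate multiplies the integral of $|a_j|^2$ by $1+O(b)$. Doing so for each coordinate in turn gives $\int W_\pm|a_j|^2=(1+O(db))\|a_j\|^2$. Together with \eqref{eq:off},
\[
\int W_\pm\Big|\sum_ja_j\Big|^2=\big(1+O(H/L)\big)\sum_j\|a_j\|^2 .
\]
The quantity $\|\sum_ja_j\|^2$ lies between these two integrals.

For optimality, let $L\ge H$. The signal of Claim~\ref{cla:star} has $M(y)^2-\|y\|^2\gtrsim(H/L)M(y)^2$.
\end{proof}

The theorem also covers fewer than $k$ differences, since we may add zero differences with distant segments.

\subsection{Comparing two separated signals}

\begin{lemma}\label{lem:equiv}
Let $y$ and $y'$ each have at most $k$ tones, with $L'$-separated frequencies. If $L'/H$ is at least a large absolute constant, then $\|y-y'\|\eqsim\dist(y,y')$. Moreover, $|y(t)-y'(t)|^2\lesssim kd\,\|y-y'\|^2$ for all $t\in Q$.
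\end{lemma}

\begin{proof}
Call a tone of $y$ and a tone of $y'$ \emph{partners} if their frequencies are within $L'/4$. Each tone has at most one partner. Write $y-y'=\sum_ja_j$, with one difference for each pair of partners and one for each remaining tone. A remaining tone is viewed as a difference whose segment is a point.

There are at most $2k$ differences. Their segments are at distance at least $L'/4$ from each other, because the segment of a pair of partners lies within $L'/4$ of each of its endpoints. Theorem~\ref{thm:mean} and Fact~\ref{fac:H}(c) give
\[
\|y-y'\|^2\eqsim\Sigma:=\sum_j\|a_j\|^2 .
\]
On $Q$ we have $|a_j(t)|\lesssim\sqrt d\,\|a_j\|$ by Lemma~\ref{lem:two}. Cauchy--Schwarz now gives the pointwise bound.

Match partners with each other and match the rest arbitrarily. This shows that $\dist(y,y')^2\le2\Sigma$.

Conversely, take an optimal matching. A matched pair of partners contributes equally to $\dist(y,y')^2$ and to $\Sigma$. Any other matched pair contains a padding tone, or has frequencies more than $L'/4\ge1$ apart. By Lemma~\ref{lem:two} it costs $\Omega(|v|^2+|v'|^2)$. The tones in these other pairs contribute at most twice their total squared magnitude to $\Sigma$. So $\Sigma\lesssim\dist(y,y')^2$.
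\end{proof}

Corollary~\ref{cor:signal} follows by taking $L'=L/2$ and using $\|x'-x\|\le\|x'-x^*\|+\|g\|$.

\subsection{Main result}

We finish with the usual analysis of least squares on random samples \cite{CDL13}. It uses the matrix Chernoff bound \cite[Theorem~1.1]{Tro12} in the following form. If $X_1,\dots,X_m$ are independent positive semidefinite $n\times n$ matrices with $\E X_i=I$ and $\|X_i\|_{\mathrm{op}}\le B$, then
\[
\Pr\Big[\lambda_{\min}\Big(\sum_iX_i\Big)\le m/2\Big]\le n\,e^{-m/(8B)} .
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\delta\in(0,1)$, and let $\eta T/H$ be at least a large absolute constant. There is an exponential-time algorithm that takes $m=O(k^2d^2\log(dFT/\delta))$ independent uniform samples and outputs $k$ tones $x'$ such that, with probability at least $0.8$,
\[
\dist(x',x^*)\lesssim\N\qquad\text{and}\qquad\|x'-x\|_T\lesssim\N .
\]
\end{theorem}

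\begin{proof}
Let $\|y\|_{\mathrm{emp}}^2$ denote the average of $|y|^2$ over the samples. Let
\[
\Gamma:=\sqrt{\delta/d}\cdot\Z^d\cap[-F-1,F+1]^d .
\]
The algorithm tries every $L/2$-separated set $\Lambda\subseteq\Gamma$ of size at most $k$, and fits the magnitudes by least squares. It outputs the signal $x'$ with the smallest value of $\|x-x'\|_{\mathrm{emp}}$.

Let $\widetilde x$ be $x^*$ with its frequencies rounded to $\Gamma$. Each frequency moves by at most $\sqrt\delta/2$, so $\widetilde x$ is $L/2$-separated. Lemma~\ref{lem:two} gives $\dist(\widetilde x,x^*)\lesssim\sqrt\delta\,M(x^*)\le\N$. Lemma~\ref{lem:equiv} then gives $\|x-\widetilde x\|\lesssim\N$.

For each $\Lambda$, let $V_\Lambda$ be the span of the exponentials whose frequencies belong to $\Lambda$ or to $\widetilde x$. It has dimension at most $2k$. By Lemma~\ref{lem:equiv}, every $y\in V_\Lambda$ satisfies $\sup_Q|y|^2\lesssim kd\,\|y\|^2$. Equivalently, the vector $\phi(t)$ of values of an orthonormal basis has $\|\phi(t)\|_2^2\lesssim kd$.

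Apply the matrix Chernoff bound to $X_i=\phi(t_i)\phi(t_i)^*$, where $t_i$ is the $i$-th sample. Then take a union bound over the at most $(|\Gamma|+1)^k$ sets $\Lambda$. With probability at least $0.9$, we get $\|y\|^2\le2\|y\|_{\mathrm{emp}}^2$ on every $V_\Lambda$.

By Markov's inequality, $\|x-\widetilde x\|_{\mathrm{emp}}^2\le10\|x-\widetilde x\|^2$ with probability at least $0.9$. When both events hold, the optimality of $x'$ gives
\[
\|x'-\widetilde x\|^2\le2\|x'-\widetilde x\|_{\mathrm{emp}}^2\le8\|x-\widetilde x\|_{\mathrm{emp}}^2\le80\|x-\widetilde x\|^2\lesssim\N^2 .
\]
By Lemma~\ref{lem:equiv}, $\dist(x',\widetilde x)\lesssim\N$ as well. Both conclusions follow from the triangle inequality.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove Theorem~\ref{thm:intro_main}.

\section{Conclusion and future directions}\label{sec:conclusion}

On the cube, with noise of bounded energy and unrestricted computation, the duration needed for a constant approximation ratio has order $H(k,d)/\eta$. Three questions are left open here.

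\medskip\noindent\textbf{Running time.}
Can a polynomial-time algorithm reach a constant ratio at duration $O(H/\eta)$ for all $k$ and $d$?

\medskip\noindent\textbf{Growing ratios.}
Is the trade-off \eqref{eq:lower} tight when $\eta T$ is well below $H$? For $d\ge k$, it gives a ratio of $\Omega(\sqrt k/(\eta T+1))$.

\medskip\noindent\textbf{Per-tone guarantees.}
One may ask only that each single tone has error $O(\N)$. A star with $D$ arms has norm at most $\sqrt2$ and a central tone of magnitude $\Omega(\sqrt D/(\eta T+1))$. Does $\eta T=O(\sqrt D)$ suffice for this weaker guarantee?

\appendix
\section{A lower bound for filters with box-shaped bins}\label{sec:filter}

For fixed $d$, each hashing in \cite{JLS23} uses a filter with $B^d$ bins, leakage $\eps=\delta/\mathrm{poly}(k)$, and $O(B^d\log^d(1/\eps))$ samples. That paper suggests that current filtering techniques cannot avoid the logarithmic factor. We confirm this for box-shaped bins, wherever the samples are placed. The statement is about filters and does not apply to general algorithms.

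\begin{theorem}
Let $B\ge3$ and $0<\eps<B^{-d}$. Let $G(\xi)=\sum_{j=1}^mc_je^{2\pi\ii t_j^\top\xi}$ with arbitrary $t_j\in\R^d$. Suppose that $G(0)=1$, and that $|G(\xi)|\le\eps$ whenever $1/(2B)\le\|\xi\|_\infty\le1/2$. Then
\[
m\ge\big(n\lfloor B/3\rfloor\big)^d,\qquad\text{where }n:=\Big\lfloor\frac1{5d}\ln\frac1{\eps B^d}\Big\rfloor .
\]
For fixed $d$ and sufficiently small $\eps\le B^{-2d}$, this is $\Omega(B^d\log^d(1/\eps))$.
\end{theorem}

\begin{proof}
Assume $n\ge1$. For $u\in\Z^d$ put $h(u):=G(u/(2Bn))$. Then $|h(u)|\le\eps$ for $n\le\|u\|_\infty\le Bn$. Let $I$ be the union of the blocks $3nj+\{0,\dots,n-1\}^d$, for $j\in\{0,\dots,\lfloor B/3\rfloor-1\}^d$.

The translates of $h$ span a space of dimension at most $m$. So if $m<|I|$, there is a function $q$ supported on $I$ with $\|q\|_\infty=1$ and $q*h\equiv0$. Let $q_0$ be the restriction of $q$ to a block on which $|q|$ attains $1$. Let $h_0$ be the restriction of $h$ to $\|u\|_\infty<n$.

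Take $u$ in the support of $q_0*h_0$. In the $\ell_\infty$ norm, $u$ is within $Bn$ of every point of $I$, and at least $n$ away from every other block. So each term of $(q*h)(u)$ that is missing from $(q_0*h_0)(u)$ has modulus at most $\eps$. Therefore
\[
\|q_0*h_0\|_\infty\le\eps|I|\le\eps B^dn^d\le e^{-5nd}e^{nd}=e^{-4nd}.
\]

Gelfond's inequality \cite[Lemma~1.6.11]{BG06} implies that complex polynomials $P,P'$ satisfy $\|PP'\|_\infty\ge e^{-N}\|P\|_\infty\|P'\|_\infty$. Here $\|\cdot\|_\infty$ is the largest modulus of a coefficient, and $N$ is the sum of the degrees of $PP'$ in the individual variables. After a shift, $q_0$ and $h_0$ are the coefficients of such polynomials, with $N\le3nd$. Thus $\|q_0*h_0\|_\infty\ge e^{-3nd}$, a contradiction.
\end{proof}

\begin{thebibliography}{KORW08}
\small
\bibitem[AK09]{AK09} N. Alon and B. Klartag. Economical toric spines via Cheeger's inequality. \emph{J. Topol. Anal.}, 1, 2009.
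\bibitem[Bec75]{Bec75} W. Beckner. Inequalities in Fourier analysis. \emph{Ann. of Math.}, 102, 1975.
\bibitem[BG06]{BG06} E. Bombieri and W. Gubler. \emph{Heights in Diophantine Geometry}. Cambridge University Press, 2006.
\bibitem[BLL18]{BLL18} B. Bollob\'as, J. Lee, and S. Letzter. Eigenvalues of subgraphs of the cube. \emph{European J. Combin.}, 70, 2018. arXiv:1605.06360.
\bibitem[Bon70]{Bon70} A. Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier}, 20, 1970.
\bibitem[CDL13]{CDL13} A. Cohen, M. A. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.}, 13, 2013.
\bibitem[Che21]{Che21} L. Chen. A high-dimensional sparse Fourier transform in the continuous setting. arXiv:2102.10939, 2021.
\bibitem[Die19]{Die19} B. Diederichs. Well-posedness of sparse frequency estimation. arXiv preprint, 2019.
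\bibitem[FT05]{FT05} J. Friedman and J.-P. Tillich. Generalized Alon--Boppana theorems and error-correcting codes. \emph{SIAM J. Discrete Math.}, 19, 2005.
\bibitem[HK15]{HK15} Q. Huang and S. M. Kakade. Super-resolution off the grid. In \emph{NIPS}, 2015. arXiv:1509.07943.
\bibitem[JLS23]{JLS23} Y. Jin, D. Liu, and Z. Song. Super-resolution and robust sparse continuous Fourier transform in any constant dimension: nearly linear time and sample complexity. In \emph{SODA}, 2023. arXiv:2005.06156.
\bibitem[KKLZ26]{KKLZ26} A. Kalavasis, P. K. Kothari, S. Li, and M. Zampetakis. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157, 2026.
\bibitem[KNS21]{KNS21} S. Kunis, D. Nagel, and A. Strotmann. Multivariate Vandermonde matrices with separated nodes on the unit circle are stable. arXiv:2103.08167, 2021.
\bibitem[KORW08]{KORW08} G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. In \emph{FOCS}, 2008.
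\bibitem[Li24]{Li24} W. Li. Nonharmonic multivariate Fourier transforms and matrices: condition numbers and hyperplane geometry. arXiv:2407.10313, 2024.
\bibitem[Moi15]{Moi15} A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. In \emph{STOC}, 2015. arXiv:1408.1681.
\bibitem[MV74]{MV74} H. L. Montgomery and R. C. Vaughan. Hilbert's inequality. \emph{J. London Math. Soc. (2)}, 8, 1974.
\bibitem[PS15]{PS15} E. Price and Z. Song. A robust sparse Fourier transform in the continuous setting. In \emph{FOCS}, 2015. arXiv:1609.00896.
\bibitem[Raz11]{Raz11} R. Raz. A counterexample to strong parallel repetition. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem[Sam08]{Sam08} A. Samorodnitsky. A modified logarithmic Sobolev inequality for the Hamming cube and some applications. arXiv:0807.1679, 2008.
\bibitem[Tro12]{Tro12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
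\end{thebibliography}

\end{document}
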